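# Exact conditions for the estimation of a density from data with small measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a density in $L_1$ from observations whose measurement errors vanish as the sample grows. Bott, Devroye and Kohler (2013) gave two sufficient conditions for the consistency of the kernel estimate and proved that no estimate works for all densities and all vanishing errors. We replace these results by necessary and sufficient conditions. If the Fourier transform of the kernel has no zero, the kernel estimate is consistent exactly when the data can be matched with the true sample so that most distances are negligible compared with the bandwidth. Such a matching exists whenever vanishing errors carry $o(n)$ bits of information about the sample, and this order is sharp. We also characterize the classes of densities that can be estimated under arbitrary vanishing errors.

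We then show that the impossibility persists when the errors come from estimating a regression function: no estimate of the density of the residual is universally consistent. This answers an open question of the same authors. Under a moment condition of order greater than two, knowing that the residual variance lies in a set $V$ makes consistent estimation possible if and only if $V$ contains no strictly decreasing sequence together with its limit.

*AMS classification:* Primary 62G07; secondary 62G08, 62G20.

*Key words and phrases:* Density estimation, $L_1$ error, matching, measurement errors, mutual information, residuals, universal consistency.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent $\mathbb R^d$-valued random vectors with common distribution $\mu$ and density $f$. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|$ for the $L_1$ norm. An *estimate* $f_n$ is a Borel function of $x$ and the data that is integrable in $x$. It is weakly (strongly) consistent if $\|f_n-f\|\to0$ in probability (almost surely). By Scheffé's lemma, this amounts to estimating $\mu$ in total variation.

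Suppose that only perturbed values $\bar X_{1,n},\dots,\bar X_{n,n}$ are observed. A *kernel* is an integrable real function $K$ with $\int K=1$. With $K_h(x)=h^{-d}K(x/h)$, the kernel estimate is
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-\bar X_{i,n}).$$
For error-free data, $f_{n,h_n}$ is strongly consistent for every $f$ if
$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty\tag{1}$$
(cf. Devroye (1983), and Devroye and Penrod (1984) for data-dependent bandwidths).

Bott, Devroye and Kohler (2013), cited below as BDK, studied the case $d=1$ with errors satisfying
$$\frac1n\sum_{i=1}^n|\bar X_{i,n}-X_i|\to0\quad a.s.\tag{2}$$
They obtained three results on the $L_1$ error. By their Theorem 2, the kernel estimate with a nonnegative kernel and deterministic bandwidths is consistent if (1) holds and
$$\frac1{nh_n}\sum_{i=1}^n|\bar X_{i,n}-X_i|\to0.\tag{3}$$
By their Theorem 3, no estimate is consistent for all densities under (2) alone. By their Theorem 4, (3) is not needed for weak consistency if $K$ is square integrable and the vanishing errors are independent of each other and of the sample. They applied Theorem 2 to regression residuals and asked whether a suitable bandwidth can always be found from the data.

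Related models are now studied under the name of Wasserstein contamination (cf., e.g., Zhu, Jiao and Steinhardt (2022) and Nietert, Goldfeld and Shafiee (2024)). That work bounds the risk over a restricted class in terms of the size of the perturbation. For the $L_1$ consistency questions above, the results of BDK are the best that we know of.

In this paper we first give a necessary and sufficient version of condition (3). From it we derive one theorem that contains both positive results of BDK and identifies how strongly errors of unknown size may depend on the sample. We then determine all classes of densities to which their impossibility theorem extends. Finally, we prove that impossibility holds even for regression residuals, where the errors are produced by the statistician's own regression estimate, and we find exactly which knowledge about the residual variance removes it.

Section 2 contains the results on general errors and Section 3 those on residuals. The theorems are proved in Section 4.

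## 2 Main results

The kernel estimate ignores the order of the data, whereas (3) does not. We therefore consider
$$\Delta_n=\min_\pi\frac1n\sum_{i=1}^n\min\left\{1,\frac{|\bar X_{i,n}-X_{\pi(i)}|}{h_n}\right\},$$
where $\pi$ runs over the permutations of $\{1,\dots,n\}$. The data $\bar X_{i,n}$ and the bandwidths $h_n>0$ may be arbitrary random variables. Let $\hat K$ be the Fourier transform of $K$.

**Theorem 1.** *Let $K$ be any kernel and assume (1). Consider the following statements, where the limits, including those in (1), are either all almost sure or all in probability:*

*(i) $\Delta_n\to0$;*

*(ii) $\|f_{n,ch_n}-f\|\to0$ for every $c>0$;*

*(iii) $\|f_{n,h_n}-f\|\to0$.*

*a) Statements (i) and (ii) are equivalent. In particular, (i) implies (iii).*

*b) If $\hat K$ has no zero, all three statements are equivalent.*

*c) If $\hat K$ has a zero, then for every continuous $f$ with compact support and all deterministic bandwidths satisfying (1), there are data satisfying (2) for which, almost surely, (iii) holds and $\liminf_n\Delta_n>0$.*

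Taking the identity for $\pi$ shows that (3) implies (i), so part a) contains Theorem 2 of BDK. Since the $L_1$ error is at most $1+\|K\|$, convergence in probability and in mean coincide. Part b) applies, for example, to the Gaussian kernel.

The next theorem shows that a good matching often exists when the errors are much larger than the bandwidth. Write
$$\bar X_{i,n}=X_i+Y_{i,n}+Z_{i,n}$$
and assume
$$\frac1n\sum_{i=1}^n\min\{1,|Y_{i,n}|\}\to0,\qquad\frac1n\sum_{i=1}^n\min\left\{1,\frac{|Z_{i,n}|}{h_n}\right\}\to0.\tag{4}$$
Let $I_n$ be the mutual information between $(X_1,\dots,X_n)$ and $(Y_{1,n},\dots,Y_{n,n})$, that is, the Kullback–Leibler divergence of their joint law from the product of their laws. The errors may depend on each other in any way.

**Theorem 2.** *Let $K$ be any kernel.*

*a) If (1) and (4) hold in probability and $I_n=o(n)$, then $\Delta_n\to0$ in probability and $\mathbf E\|f_{n,h_n}-f\|\to0$.*

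*b) If (1) and (4) hold almost surely and $I_n=0$ for all $n$, then $\Delta_n\to0$ and $\|f_{n,h_n}-f\|\to0$ almost surely.*

*c) Let $c>0$. No sequence of estimates is weakly consistent for all densities and all data with $Z_{i,n}=0$, $\max_i|Y_{i,n}|\to0$ a.s. and $I_n\le cn$.*

**Remark 1.** The case $Y_{i,n}=0$ covers Theorem 2 of BDK. In their Theorem 4 one has $Z_{i,n}=0$ and $I_n=0$, and (4) holds almost surely by Hoeffding's inequality. That theorem therefore holds with almost sure convergence, data-dependent bandwidths and no square integrability of $K$. Part a) also allows an adversary who sees the sample and then picks the error vector from a fixed list of $e^{o(n)}$ candidates.

We now allow arbitrary errors and restrict the density instead. Let $\rho(x)=|x|$ or $\rho(x)=\min\{1,|x|\}$, and consider the condition
$$\frac1n\sum_{i=1}^n\rho(\bar X_{i,n}-X_i)\to0\quad a.s.\tag{5}$$

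**Theorem 3.** *Let $\mathcal F$ be a nonempty class of densities, each with $\int\rho f<\infty$. The following are equivalent.*

*(i) Some sequence of estimates is strongly consistent for all $f\in\mathcal F$ and all data satisfying (5).*

*(ii) Some sequence of estimates is weakly consistent for all $f\in\mathcal F$ and all data satisfying (5) in which $\bar X_{i,n}=\bar X_i$ does not depend on $n$.*

*(iii) Whenever $f,g_1,g_2,\ldots\in\mathcal F$, the distributions of $g_k$ converge weakly to that of $f$, and $\int\rho g_k\to\int\rho f$, we have $\|g_k-f\|\to0$.*

**Remark 2.** For the bounded choice of $\rho$, the conditions on $\int\rho f$ and $\int\rho g_k$ are automatic, and (iii) says that weak and $L_1$ convergence agree on $\mathcal F$. For either choice, (iii) fails for the infinitely differentiable densities on $\mathbb R$ with mean zero and variance one. To see this, standardize $\varphi(x)(1+\sin kx)$, where $\varphi$ is the standard normal density. So Theorem 3 of BDK holds already for this class.

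## 3 Estimation of the density of residuals

In this section the data are $n$ independent copies of an $\mathbb R^d\times\mathbb R$-valued pair $(X,Y)$ with $\mathbf EY^2<\infty$. Let $m(x)=\mathbf E\{Y\mid X=x\}$. We consider only distributions for which the residual $\epsilon=Y-m(X)$ has a density $f$, and we wish to estimate $f$. A universally consistent regression estimate yields computed residuals whose average error tends to zero. This is therefore a special case of the problem above, in which the statistician also sees how the errors arose.

Efromovich (2005) obtained optimal rates under smoothness assumptions. Devroye, Felber, Kohler and Krzyżak (2012) proved strong consistency of a kernel estimate when $\epsilon$ and $X$ are independent, and showed that this estimate can fail under dependence. Györfi and Walk (2012) constructed estimates that are strongly consistent whenever $Y$ has a conditional density given $X$. BDK showed that for every distribution there is a bandwidth sequence, depending on that distribution, which gives consistency. These results leave open whether a single estimate works for all distributions.

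Call a distribution *regular* if $X$ is uniform on $[0,1)^d$, $(X,Y)$ has a joint density, and $m$ is a step function of the first coordinate.

**Theorem 4.** *Let $(f_n)$ be any sequence of estimates of the residual density that is weakly consistent for all regular distributions. Let $f$ be any density with mean zero and finite variance. Then there are a distribution with $X$ uniform on $[0,1)^d$, $|m|\le2$ and residual density $f$, and integers $n_1<n_2<\cdots$, such that*
$$\|f_{n_k}-f\|\to2\quad a.s.$$
*In particular, no estimate of the residual density is weakly universally consistent.*

The value 2 is the largest possible distance between two densities, and $f$ may be, for instance, standard normal. We obtain a negative answer to the open problem in Remark 3 of BDK.

**Corollary 1.** *There are no regression estimates $m_n$ and data-dependent bandwidths $h_n$ such that, for all distributions with $\mathbf EY^2<\infty$,*
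$$h_n\to0,\qquad nh_n\to\infty,\qquad\frac1{h_n}\,\mathbf E\int|m_{\lfloor n/2\rfloor}-m|\,d\mathbf P_X\to0\qquad\text{in probability.}$$

**Proof.** Suppose that they exist. From a sample of size $2n$, compute $m_n$ on the observations with odd index and the residuals on those with even index. For odd sample sizes, drop the last observation. The average absolute error of the computed residuals has expectation $\mathbf E\int|m_n-m|\,d\mathbf P_X$. By Markov's inequality, its ratio to $h_{2n}$ tends to zero in probability. By Theorem 1 a), the kernel estimate based on these residuals is weakly universally consistent, which contradicts Theorem 4. $\square$

By Remark 2, knowing the variance does not help against arbitrary errors. For residuals it does help, and we can say exactly how much has to be known.

**Theorem 5.** *Let $V\subset(0,\infty)$ be nonempty. Let $\mathcal D_V$ be the class of distributions that have a residual density and satisfy $\mathbf E\epsilon^2\in V$ and $\mathbf E|Y|^p<\infty$ for some $p>2$, which may depend on the distribution.*

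*a) If no point of $V$ is the limit of a strictly decreasing sequence in $V$, then a kernel estimate with a data-dependent bandwidth is strongly consistent on $\mathcal D_V$.*

*b) Otherwise no sequence of estimates is weakly consistent on $\mathcal D_V$, even if $Y$ is assumed to be bounded.*

*c) If the moment condition is weakened to $\mathbf EY^2<\infty$, then there is no $V$ for which a weakly consistent sequence of estimates exists.*

Thus estimation on $\mathcal D_V$ is possible for $V=\{1\}\cup\{1-1/k:k\ge2\}$ and impossible for $V=\{1\}\cup\{1+1/k:k\ge2\}$. Part a) needs neither smoothness of $m$ nor a conditional density. Its bandwidth is given in (12).

## 4 Proofs

### 4.1 Auxiliary results

Let $\mu_n$ and $\bar\mu_n$ be the empirical measures of the true sample and of the data. For probability measures $\alpha,\beta$ put
$$W_h(\alpha,\beta)=\inf\mathbf E\min\{1,|S-T|/h\},$$
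where the infimum is over all couplings with $S\sim\alpha$ and $T\sim\beta$. This is a metric, and it is nonincreasing in $h$. By Birkhoff's theorem on doubly stochastic matrices, $\Delta_n=W_{h_n}(\bar\mu_n,\mu_n)$.

For $g\in L_1$ let $\omega_g(r)=\sup_{|y|\le r}\|g(\cdot-y)-g\|$, which tends to zero with $r$. Distinguishing $|y|\le r$ from $|y|>r$ gives
$$\|g(\cdot-y)-g\|\le\omega_g(r)+\frac{2\|g\|}r\min\{1,|y|\}\qquad(0<r\le1).\tag{6}$$

**Lemma 1.** *Let $0<r\le1$, $h>0$ and $H\in L_1$. Then*
$$\|H_h*(\alpha-\beta)\|\le\omega_H(r)+\frac{2\|H\|}rW_h(\alpha,\beta).\tag{7}$$
*If $L$ is the uniform density on $[-r,r]^d$ and $G\in L_1$ satisfies $\|L-G*H\|\le r$, then*
$$W_h(\alpha,\beta)\le3r+\|G\|\,\|H_h*(\alpha-\beta)\|.\tag{8}$$

**Proof.** For any coupling, the left side of (7) is at most $\mathbf E\|H(\cdot-(S-T)/h)-H\|$, so (7) follows from (6).

Convolution with $L_h$ moves a probability measure by at most $r$ in $W_h$, and $W_h$ is bounded by the total variation distance. Hence
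$$W_h(\alpha,\beta)\le2r+\tfrac12\|L_h*(\alpha-\beta)\|\le2r+\tfrac12\big(2r+\|G_h*H_h*(\alpha-\beta)\|\big),$$
which gives (8). $\square$

The next lemma uses a partition bound for transport distances in the manner of Dudley (1969).

**Lemma 2.** *For every $\eta>0$ there are $M,\theta>0$ and $n_0$ with the following property. If $n\ge n_0$, $b_n=(M/n)^{1/d}$, and $y_1,\dots,y_n\in\mathbb R^d$ satisfy $\frac1n\sum_i\min\{1,|y_i|\}\le\theta$, then the empirical measure $\nu$ of $X_1+y_1,\dots,X_n+y_n$ satisfies*
$$\mathbf P\{W_{b_n}(\nu,\mu)>5\eta\}\le e^{-2n\eta^2}.$$

**Proof.** By (6) we can choose $\theta$ so that the assumption implies $\frac1n\sum_i\|f(\cdot-y_i)-f\|\le\eta$. Choose $R>0$ with $\mu(\{|x|>R\})\le\eta$, and put $M=(4R/\eta)^d\eta^{-2}$.

Partition $\mathbb R^d$ into cubes $C$ of side $\eta b_n$, and let $\mathcal C$ be the set of those meeting $[-R,R]^d$. Once $\eta b_n\le R$, we have $\#\mathcal C\le(4R/(\eta b_n))^d=\eta^2n$. Coupling the mass $\min\{\mu(C),\nu(C)\}$ inside each cube gives
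$$\begin{aligned}W_{b_n}(\nu,\mu)&\le\eta+\sum_C(\mu(C)-\nu(C))_+\\&\le2\eta+\sum_{C\in\mathcal C}|\mu(C)-\mathbf E\nu(C)|+\sum_{C\in\mathcal C}|\nu(C)-\mathbf E\nu(C)|.\end{aligned}$$
The first sum in the last line is at most $\eta$ by the choice of $\theta$. The variance of $\nu(C)$ is at most $\mathbf E\nu(C)/n$, so by the Cauchy–Schwarz inequality the second sum has expectation at most $(\#\mathcal C/n)^{1/2}\le\eta$. Thus $\mathbf EW_{b_n}(\nu,\mu)\le4\eta$.

Changing one $X_i$ changes $W_{b_n}(\nu,\mu)$ by at most $1/n$. By the inequality of McDiarmid (1989), such a function exceeds its mean by $\eta$ with probability at most $e^{-2n\eta^2}$. $\square$

### 4.2 Proof of Theorem 1

We have $W_{h_n}\le W_{b_n}$ whenever $nh_n^d\ge M$. Lemma 2 with $y_i=0$ and the Borel–Cantelli lemma therefore give
$$W_{h_n}(\mu_n,\mu)\to0\tag{9}$$
in the mode in which (1) holds. So (i) is equivalent to $W_{h_n}(\bar\mu_n,\mu)\to0$. Moreover $\|K_h*f-f\|\to0$ as $h\to0$. Hence $\|f_{n,ch_n}-f\|\to0$ is equivalent to $\|(K_c)_{h_n}*(\bar\mu_n-\mu)\|\to0$.

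**a)** Inequality (7) with $H=K_c$ and arbitrary $r$ shows that (i) implies (ii). Conversely, given $r$, choose $c$ so small that $\|L-L*K_c\|\le r$, and apply (8) with $G=L$ and $H=K_c$.

**b)** Wiener's Tauberian theorem states that if $\hat K$ has no zero, the only closed translation invariant subspace of $L_1$ containing $K$ is $L_1$ itself (Rudin (1991), Theorem 9.5). Hence $\{G*K:G\in L_1\}$ is dense in $L_1$. So (8) applies with $H=K$ for every $r$, and (iii) implies (i).

**c)** Let $\hat K(t)=0$. Then $t\ne0$, and we put
$$\Phi(x)=x+\frac{t}{\langle t,t\rangle}\sin\langle t,x\rangle.$$
This map acts on the coordinate $u=\langle t,x\rangle$ by $u\mapsto u+\sin u$ and fixes the orthogonal component. It has Jacobian $1+\cos\langle t,x\rangle$ and a uniformly continuous inverse $\Psi$.

Set $\bar X_{i,n}=h_n\Psi(X_i/h_n)$. The errors are uniformly $O(h_n)$, so (2) holds. With $c_n(x)=\cos(\langle t,x\rangle/h_n)$, the law $\gamma_n$ of $\bar X_{i,n}$ has density
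$$g_n(x)=f(h_n\Phi(x/h_n))\,(1+c_n(x)).$$
Since $f$ is continuous with compact support, $\|g_n-f-fc_n\|\to0$. Transforming a coupling of $\mu_n$ and $\mu$ gives, for $0<r\le1$,
$$W_{h_n}(\bar\mu_n,\gamma_n)\le\sup_{|x-y|\le r}|\Psi(x)-\Psi(y)|+W_{h_n}(\mu_n,\mu)/r.$$
By (9), $W_{h_n}(\bar\mu_n,\gamma_n)\to0$ a.s., and then by (7), $\|f_{n,h_n}-K_{h_n}*g_n\|\to0$ a.s. As $K$ is real and $\hat K(t)=0$, we have $K_{h_n}*c_n=0$. Therefore
$$\|K_{h_n}*(fc_n)\|\le\int|K(u)|\,\|f(\cdot-h_nu)-f\|\,du\to0.$$
This proves (iii).

On the other hand, $|c_n(x)-c_n(y)|\le C\min\{1,|x-y|/h_n\}$ with a constant $C$ that depends only on $t$. Hence
$$C\,W_{h_n}(\gamma_n,\mu)\ge\int c_n(g_n-f)=\int fc_n^2+o(1)\to\tfrac12$$
by the Riemann–Lebesgue lemma. The triangle inequality yields $\liminf_n\Delta_n\ge1/(2C)$ a.s. $\square$

### 4.3 Proof of Theorem 2

**a), b)** We use a change of measure familiar from information-theoretic generalization bounds (cf. Xu and Raginsky (2017) and Bassily et al. (2018)).

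Fix $\eta>0$ and take $M,\theta,b_n$ from Lemma 2. Let $B_n$ be the set of all $(x_i,y_i)_{i\le n}$ such that $\frac1n\sum_i\min\{1,|y_i|\}\le\theta$ and the empirical measure of the $x_i+y_i$ has $W_{b_n}$-distance greater than $5\eta$ from $\mu$. Let $P_n$ be the joint law of $(X_i)_{i\le n}$ and $(Y_{i,n})_{i\le n}$, and let $Q_n$ be the product of their laws. Lemma 2 and Fubini's theorem give $Q_n(B_n)\le e^{-2n\eta^2}$ for $n\ge n_0$.

Restricting the divergence to the partition $\{B_n,B_n^c\}$ gives $I_n\ge P_n(B_n)\log(1/Q_n(B_n))-\log2$. Hence
$$P_n(B_n)\le\frac{I_n+\log2}{2n\eta^2},$$
which tends to zero in case a). In case b) we have $P_n=Q_n$, so $\sum_nP_n(B_n)<\infty$.

If $B_n$ does not occur, $nh_n^d\ge M$, and the first average in (4) is at most $\theta$, then
$$W_{h_n}(\bar\mu_n,\mu)\le5\eta+\frac1n\sum_{i=1}^n\min\{1,|Z_{i,n}|/h_n\}.$$
Since $\eta$ is arbitrary, (9) gives $\Delta_n\to0$ in the asserted mode, and Theorem 1 applies.

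**c)** We thin out the example in Theorem 3 of BDK. Choose $0<p\le1/2$ with $-p\log p-(1-p)\log(1-p)\le c$, and let $f$ be uniform on $[0,1)^d$. Divide $[0,1)$ into $k$ equal intervals. Let $T_k$ decrease the first coordinate by $p/k$ if it lies in the last fraction $p$ of its interval, and leave all other points fixed. Then $T_k(X_1)$ has a density $g_k$ with $\|g_k-f\|=2p$.

An estimate as in c) would be consistent for error-free samples from each $g_k$. So there are $0=n_0<n_1<\cdots$ such that $\|f_{n_k}-g_k\|\le p$ with probability at least $1/2$ for such a sample. Put $\bar X_{i,n}=T_k(X_i)$ for $n_{k-1}<n\le n_k$. The errors tend to zero uniformly. Each has entropy at most $c$, so $I_n\le cn$. Yet $\mathbf P\{\|f_{n_k}-f\|\ge p\}\ge1/2$ for all $k$. $\square$

### 4.4 Proof of Theorem 3

Topological criteria for consistency go back to Le Cam and Schwartz (1960). We combine a minimum distance estimate (cf. Donoho and Liu (1988)) with the diagonal argument of BDK.

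Identify densities with their distributions, and let $\tau(\alpha,\beta)=\inf\mathbf E\rho(S-T)$, the infimum being over all couplings. On the probability measures that integrate $\rho$, this is a separable metric. Convergence in $\tau$ is equivalent to weak convergence together with convergence of the integrals of $\rho$ (Villani (2009), Theorems 6.9 and 6.18). Clearly (i) implies (ii).

**(iii) implies (i).** Fix a $\tau$-dense sequence in $\mathcal F$. Let $f_n$ be its first member whose $\tau$-distance from $\bar\mu_n$ is less than $\inf_{g\in\mathcal F}\tau(g,\bar\mu_n)+1/n$. Then
$$\tau(f_n,f)\le2\tau(\bar\mu_n,\mu_n)+2\tau(\mu_n,f)+1/n\to0\quad a.s.$$
by (5) and the strong law of large numbers. Now (iii) gives $\|f_n-f\|\to0$ a.s.

**(ii) implies (iii).** If (iii) fails, there are $c>0$ and $f,g_k\in\mathcal F$ with $\tau(g_k,f)<2^{-k}$ and $\|g_k-f\|\ge2c$. By gluing couplings we obtain independent and identically distributed sequences $(X_i,X_i^{(1)},X_i^{(2)},\dots)$, $i\ge1$, with $X_i\sim f$, $X_i^{(k)}\sim g_k$ and $\mathbf E\rho(X_i^{(k)}-X_i)\le2^{-k}$.

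We choose $0=n_0<n_1<\cdots$ recursively and set $\bar X_i=X_i^{(k)}$ for $n_{k-1}<i\le n_k$. The sequence
$$\bar X_1,\dots,\bar X_{n_{k-1}},X^{(k)}_{n_{k-1}+1},X^{(k)}_{n_{k-1}+2},\dots$$
differs from a sample of $g_k$ in finitely many places. By (ii) we can therefore choose $n_k$ with $\mathbf P\{\|f_{n_k}-g_k\|\le c\}\ge1/2$. Then $\mathbf P\{\|f_{n_k}-f\|\ge c\}\ge1/2$ for all $k$.

However, for every $k$ the strong law gives
$$\limsup_n\frac1n\sum_{i=1}^n\rho(\bar X_i-X_i)\le\mathbf E\sum_{j\ge k}\rho(X_1^{(j)}-X_1)\le2^{1-k}\quad a.s.$$
So (5) holds, which contradicts (ii). $\square$

### 4.5 Proof of Theorem 4

We first construct a response whose residual density is almost singular to $f$ at every finite level of information, and equals $f$ in the limit. The control of the variances is needed only for Theorem 5.

**Lemma 3.** *Let $f$ be a density with mean zero and variance $v<\infty$, and let $v_1>v_2>\cdots$ tend to $v$. There are a random variable $Y$ with a density, and finite $\sigma$-fields $\mathcal G_1\subset\mathcal G_2\subset\cdots$ generating a $\sigma$-field $\mathcal G$, such that:*

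*(i) $|\mathbf E\{Y\mid\mathcal G\}|\le2$, and $Y-\mathbf E\{Y\mid\mathcal G\}$ has density $f$;*

*(ii) $Y-\mathbf E\{Y\mid\mathcal G_k\}$ has a density $g_k$, and $\|g_k-f\|\to2$;*

*(iii) the variances $s_k$ of $g_k$ form a subsequence of $(v_j)$.*

**Proof.** *Step 1: a two-point representation.* We use the decomposition known from the Skorokhod embedding. Let $(A,B)$ have density
$$\frac{(b-a)f(a)f(b)}{\int_0^\infty xf(x)\,dx}\qquad(a<0<b).$$
Given $(A,B)$, let $\epsilon=A$ with probability $B/(B-A)$, and $\epsilon=B$ otherwise. Integrating out the unused variable shows that $\epsilon$ has density $f$. Also $\mathbf E\{\epsilon\mid A,B\}=0$.

*Step 2: moving both points into a null set.* We use the classical fact that differences of two Cantor sets can fill an interval. Let $C_1$ and $C_2$ be the sets of sums $\sum_{j\ge1} e_j2^{-j}$ with $e_j\in\{0,1\}$, taken over odd $j$ and over even $j$, respectively. Both are compact null sets, so
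$$S=(\mathbb Z-C_1)\cup(\mathbb Z+C_2)$$
is a closed null set. The binary expansion gives a measurable decomposition $B-A=\lfloor B-A\rfloor+E_1+E_2$ with $E_j\in C_j$. Put
$$D=\lfloor A\rfloor-A-E_1\in[-2,0].$$
Then $A+D\in\mathbb Z-C_1$ and $B+D\in\mathbb Z+C_2$. Hence $\epsilon+D\in S$.

Let $U$ be uniform on $[0,1)$ and independent of $(A,B,\epsilon)$, and define
$$Y=\epsilon+D+U.$$
Then $Y$ has a density and $\mathbf E\{Y\mid D,U\}=D+U$. So (i) holds provided that $\mathcal G=\sigma(D,U)$.

*Step 3: the $\sigma$-fields.* We construct increasing integers $j_k$ and $l_k$, and successively finer finite partitions $\Pi_k$ of $[0,1)$ into intervals. The first interval of $\Pi_k$ is denoted by $[0,t_k)$. Start with $j_0=l_0=0$ and $\Pi_0=\{[0,1)\}$.

At stage $k$ put $t^*=\min\{t_{k-1},2^{-k}\}$. Choose $j_k>j_{k-1}$ and then $l_k>l_{k-1}$ such that
$$4^{-l_k}<v_{j_k}-v<(t^*)^3/12.$$
Let $D_k=\mathbf E\{D\mid\lfloor2^{l_k}D\rfloor\}$. Since $|D-D_k|\le2^{-l_k}$,
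$$w:=v_{j_k}-v-\mathbf E(D-D_k)^2\in\big(0,(t^*)^3/12\big).$$
As $D_k$ takes finitely many values, $\epsilon+D-D_k$ lies in a finite union $S_k$ of translates of $S$, which is again a closed null set. Choose $0<\delta<2^{-k}$ so small that $\delta^2/12<w$ and that the closed $\delta$-neighbourhood $S_k'$ of $S_k$ satisfies $\int_{S_k'}f\le2^{-k}$.

Let $\Pi'$ refine $\Pi_{k-1}$ into finitely many intervals of length at most $\delta$. For $0\le t\le t^*$, let $\Pi(t)$ consist of the nonempty sets among $[0,t)$ and $J\setminus[0,t)$, $J\in\Pi'$. It refines $\Pi_{k-1}$ because $t\le t_{k-1}$. The function
$$t\mapsto\frac1{12}\sum_{J\in\Pi(t)}\operatorname{length}(J)^3$$
is continuous. It is at most $\delta^2/12$ at $0$ and at least $(t^*)^3/12$ at $t^*$. So it equals $w$ at some $t_k\in(0,t^*)$. Put $\Pi_k=\Pi(t_k)$, and let $U_k$ be the midpoint of the cell of $\Pi_k$ that contains $U$. Then $\mathbf E(U-U_k)^2=w$.

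Let $\mathcal G_k=\sigma(\lfloor2^{l_k}D\rfloor,U_k)$. These $\sigma$-fields are finite and increasing, and they generate $\sigma(D,U)$. We have
$$Y-\mathbf E\{Y\mid\mathcal G_k\}=\epsilon+(D-D_k)+(U-U_k).$$
The three terms are centered and orthogonal, so the variance is $v_{j_k}$. The last term has a density and is independent of the other two, so the sum has a density $g_k$. On $\{U\ge t_k\}$ we have $|U-U_k|\le\delta$, and the sum lies in $S_k'$. Hence $\int_{S_k'}g_k\ge1-2^{-k}$, and $\|g_k-f\|\ge2(1-2^{1-k})$. $\square$

We now encode the $\sigma$-fields in $X$ at scales too fine to be seen at the relevant sample sizes. Hiding structure at fine scales is the idea behind slow rate results such as those of Antos, Devroye and Györfi (1999) and Devroye, Schäfer, Györfi and Walk (2003). Our limit distribution has no joint density, so we pass to the limit on compact sets. This is what allows arbitrary Borel estimates.

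**Proof of Theorem 4.** Apply Lemma 3 with any admissible sequence $(v_j)$. Let $\xi_k$ be the atom of $\mathcal G_k$ that occurs, discarding atoms of probability zero. For an atom $a$, let $p_a$ be the conditional density of $Y$ given $a$.

*Step 1: labelings.* A *labeling of level $k$* is a step function $a_k$ of the first coordinate of $x\in[0,1)^d$, with values in the atoms of $\mathcal G_k$, such that $\{a_k=a\}$ has Lebesgue measure $\mathbf P(a)$. It defines the distribution $P_k$ with density $p_{a_k(x)}(y)$ on $[0,1)^d\times\mathbb R$. This distribution is regular and has residual density $g_k$.

Given $a_k$ and $N\in\mathbb N$, cut each interval of constancy of $a_k$ into $N$ equal pieces. Cut each piece with label $a$, in a fixed order, into subintervals of relative lengths $\mathbf P(b\mid a)$, labeled by the atoms $b\subset a$ of $\mathcal G_{k+1}$. This gives a labeling $a^{(N)}$ of level $k+1$, with distribution $P^{(N)}$. We claim that for every $n$ and every Borel set $C$ of samples of size $n$,
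$$(P^{(N)})^{\otimes n}(C)\to P_k^{\otimes n}(C)\qquad(N\to\infty).\tag{10}$$

Indeed, the left side is the sum, over finitely many tuples of atoms $(b_1,\dots,b_n)$, of
$$\int\prod_{i=1}^n1_{\{a^{(N)}(x_i)=b_i\}}\left[\int1_C\big((x_i,y_i)_{i\le n}\big)\prod_{i=1}^np_{b_i}(y_i)\,dy\right]dx.$$
The bracket is bounded and does not depend on $N$. For $b\subset a$, the integrals of $1_{\{a^{(N)}=b\}}$ over boxes converge to those of $\mathbf P(b\mid a)1_{\{a_k=a\}}$. The same then holds for the products in the separate variables $x_1,\dots,x_n$. These products are bounded by one, and indicators of boxes span a dense subspace of $L_1$. So the products converge when integrated against any integrable function, in particular against the bracket. Since $\sum_{b\subset a}\mathbf P(b\mid a)p_b=p_a$, (10) follows.

*Step 2: the recursion.* Start with any labeling $a_1$. Suppose that $a_k$ has been chosen. The estimate is consistent under $P_k$, and Borel probability measures on Euclidean spaces are inner regular. Hence there are $n_k>n_{k-1}$ and a compact set $F_k$ of samples of size $n_k$ such that
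$$\|f_{n_k}-g_k\|<1/k\ \text{ on }F_k,\qquad P_k^{\otimes n_k}(F_k)>1-2^{-k}.$$
By (10), taking $a_{k+1}=a^{(N)}$ with $N$ large preserves the finitely many strict inequalities obtained so far. Thus
$$P_k^{\otimes n_j}(F_j)>1-2^{-j}\qquad\text{for all }k\ge j.\tag{11}$$

*Step 3: the limit.* Let $X$ be uniform on $[0,1)^d$. The labelings are nested, so $(a_k(X))_k$ has the same law as $(\xi_k)_k$. Let $\kappa$ be a regular conditional distribution of $Y$ given $(\xi_k)_k$. Given $X$, draw $Y^*$ from $\kappa((a_k(X))_k,\cdot)$, and let $P$ be the law of $(X,Y^*)$.

Then $(Y^*,(a_k(X))_k)$ has the same law as $(Y,(\xi_k)_k)$, and the conditional law of $Y^*$ given $X$ depends only on the labels. By Lemma 3 (i), $P$ has residual density $f$ and $|m|\le2$.

For bounded Borel functions $\phi$ and $\psi$, martingale convergence gives
$$\int\phi(x)\psi(y)\,dP_k=\mathbf E\big[\phi(X)\,\mathbf E\{\psi(Y^*)\mid a_k(X)\}\big]\to\mathbf E[\phi(X)\psi(Y^*)].$$
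So $P_k\to P$ weakly, and the same holds for their finite powers. As $F_j$ is closed, (11) and the portmanteau theorem give $P^{\otimes n_j}(F_j)\ge1-2^{-j}$. By the Borel–Cantelli lemma, $\|f_{n_j}-g_j\|\to0$ almost surely under $P$. Since $\|g_j-f\|\to2$, the theorem follows. $\square$

### 4.6 Proof of Theorem 5

**a)** It suffices to consider samples of size $2n$. From the observations with odd index, compute a strongly universally consistent regression estimate $\tilde m_n$. This means that $\int|\tilde m_n-m|^2d\mathbf P_X\to0$ a.s. whenever $\mathbf EY^2<\infty$; such estimates exist by Lugosi and Zeger (1995). Denote the observations with even index by $(X_i,Y_i)$, $i\le n$.

Let $[y]_n$ be $y$ truncated to $[-n^{1/16},n^{1/16}]$, and put $m_n=[\tilde m_n]_n$ and $\eta_n=1/\log(n+1)$. Define
$$\begin{gathered}R_n=\frac1n\sum_{i=1}^n([Y_i]_n-m_n(X_i))^2,\qquad\hat v_n=\sup\big(\{0\}\cup\{u\in V:u\le R_n+\eta_n\}\big),\\ h_n=(R_n+2\eta_n-\hat v_n)^{1/4}.\end{gathered}\tag{12}$$
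Note that $h_n\ge\eta_n^{1/4}$. Our estimate is the kernel estimate, with any kernel on $\mathbb R$ and bandwidth $h_n$, based on the values $Y_i-m_n(X_i)$.

Let $v=\mathbf E\epsilon^2$ and $e_n^2=\int|m_n-m|^2d\mathbf P_X$. Since $|m_n-m|\le|\tilde m_n-m|+|[m]_n-m|$, we have $e_n\to0$ a.s. Let $r_n$ be the conditional expectation of $R_n$ given the observations with odd index. The summands of $R_n$ lie in $[0,4n^{1/8}]$. Hoeffding's inequality, applied conditionally, and the Borel–Cantelli lemma show that almost surely, for large $n$,
$$|R_n-r_n|\le n^{-1/4},\qquad\frac1n\sum_{i=1}^n\min\{1,|m_n(X_i)-m(X_i)|\}\le e_n+n^{-1/4}.\tag{13}$$
The conditional mean of $(Y-m_n(X))^2$ is $v+e_n^2$. Minkowski's inequality therefore gives
$$\left|\sqrt{r_n}-\sqrt{v+e_n^2}\right|^2\le\mathbf E|Y-[Y]_n|^2\le n^{-(p-2)/16}\,\mathbf E|Y|^p.$$
Hence almost surely $|R_n-v-e_n^2|\le\eta_n$ for large $n$.

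In particular, $R_n+\eta_n$ is eventually at least $v$ and tends to $v$. By assumption, $V\cap(v,v+\gamma)=\emptyset$ for some $\gamma>0$. So eventually $\hat v_n=v$, and
$$e_n^2+\eta_n\le h_n^4\le e_n^2+3\eta_n.$$
Thus $h_n\to0$, $nh_n\to\infty$, and eventually $e_n\le h_n^2$. Once also $h_n\le1$, the identity matching and (13) give
$$\Delta_n\le\frac{e_n+n^{-1/4}}{h_n}\le h_n+(n\eta_n)^{-1/4}\to0\quad a.s.$$
Theorem 1 a) yields strong consistency.

**b)** Let $v_j\in V$ decrease strictly to $v\in V$, and let $f$ be the centered uniform density with variance $v$. Carry out the proof of Theorem 4 with this sequence $(v_j)$. That proof uses consistency only under the distributions $P_k$. Under these and under $P$, the response is bounded and the residual variance lies in $V$. So an estimate that is consistent for all members of $\mathcal D_V$ with bounded response would fail for the member $P$, a contradiction.

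**c)** We compensate for the changes of variance by moving a little mass far into the tails. Fix $v\in V$, and suppose that $(f_n)$ is weakly consistent whenever $\mathbf EY^2<\infty$ and $\mathbf E\epsilon^2=v$. Apply Lemma 3 with $f$ as in b) and $v_j=(1+2^{-j})v$.

Fix $x_0\notin[0,1]^d$. We repeat Steps 2 and 3 of the proof of Theorem 4 with $P_k$ replaced by
$$\tilde P_k=\tfrac12P_k+\tfrac12\,\delta_{x_0}\otimes q_k,$$
where $q_k$ is a centered density with variance $2v-s_k$, and $q_1$ is normal. The residual density of $\tilde P_k$ is $(g_k+q_k)/2$, which has variance $v$. So the estimate is consistent under $\tilde P_k$, and we can choose $n_k$ and $F_k$ as before, with this density in place of $g_k$.

To pass to stage $k+1$, first keep $q_k$ and refine the labeling. Relation (10) extends to the mixtures by expanding the product and using Fubini's theorem and dominated convergence. Hence a large $N$ preserves the strict inequalities (11). Next put
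$$q_{k+1}=(1-\lambda_k)q_k+\lambda_k\varphi_k,$$
where $\varphi_k$ is the centered normal density with variance $2v-s_k+(s_k-s_{k+1})/\lambda_k$. Then $q_{k+1}$ has variance $2v-s_{k+1}$. This step changes the probability of $F_j$ by at most $n_j\lambda_k$, so a sufficiently small $\lambda_k\in(0,2^{-k})$ also preserves (11).

We have
$$\int(1+y^2)|q_{k+1}(y)-q_k(y)|\,dy\le(2+4v)\lambda_k+s_k-s_{k+1},$$
and the right side is summable. So $q_k$ converges in this weighted norm to a centered density $q$ with variance $v$. Consequently $\tilde P_k$ converges weakly to $\tilde P=\frac12P+\frac12\delta_{x_0}\otimes q$. Under $\tilde P$ we have $\mathbf EY^2<\infty$, and the residual density $(f+q)/2$ has variance $v$.

As in Step 3, $\|f_{n_k}-(g_k+q_k)/2\|\to0$ almost surely under $\tilde P$. Therefore $\|f_{n_k}-(f+q)/2\|\to1$ almost surely, which contradicts consistency. $\square$

## References

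[1] Antos, A., Devroye, L. and Györfi, L. (1999). Lower bounds for Bayes error estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **21**, pp. 643–645.

[2] Bassily, R., Moran, S., Nachum, I., Shafer, J. and Yehudayoff, A. (2018). Learners that use little information. *Proceedings of Machine Learning Research*, **83**, pp. 25–55.

[3] Bott, A.-K., Devroye, L. and Kohler, M. (2013). Estimation of a distribution from data with small measurement errors. *Electronic Journal of Statistics*, **7**, pp. 2457–2476. Statements are numbered as in the preprint of March 19, 2013.

[4] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, **11**, pp. 896–904.

[5] Devroye, L., Felber, T., Kohler, M. and Krzyżak, A. (2012). $L_1$-consistent estimation of the density of residuals in random design regression models. *Statistics and Probability Letters*, **82**, pp. 173–179.

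[6] Devroye, L. and Penrod, C. S. (1984). The consistency of automatic kernel density estimates. *Annals of Statistics*, **12**, pp. 1231–1249.

[7] Devroye, L., Schäfer, D., Györfi, L. and Walk, H. (2003). The estimation problem of minimum mean squared error. *Statistics and Decisions*, **21**, pp. 15–28.

[8] Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, **16**, pp. 552–586.

[9] Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, **40**, pp. 40–50.

[10] Efromovich, S. (2005). Estimation of the density of regression errors. *Annals of Statistics*, **33**, pp. 2194–2227.

[11] Györfi, L. and Walk, H. (2012). Strongly consistent density estimation of the regression residual. *Statistics and Probability Letters*, **82**, pp. 1923–1929.

[12] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, **31**, pp. 140–150.

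[13] Lugosi, G. and Zeger, K. (1995). Nonparametric estimation via empirical risk minimization. *IEEE Transactions on Information Theory*, **41**, pp. 677–687.

[14] McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics 1989*, pp. 148–188. Cambridge University Press.

[15] Nietert, S., Goldfeld, Z. and Shafiee, S. (2024). Robust distribution learning with local and global adversarial corruptions. arXiv:2406.06509.

[16] Rudin, W. (1991). *Functional Analysis*, 2nd edition. McGraw-Hill, New York.

[17] Villani, C. (2009). *Optimal Transport: Old and New*. Springer, Berlin.

[18] Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *Advances in Neural Information Processing Systems*, **30**.

[19] Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Annals of Statistics*, **50**, pp. 2256–2283.
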